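# Sharp Smoothness Thresholds for the Local Minimum Principle for Differential-Algebraic Equations of Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimum principle for index-2 differential-algebraic equations is known for twice continuously differentiable algebraic equations. We determine how far this hypothesis can be relaxed for problems without mixed control-state constraints. The principle holds, without generalized gradients, if the derivative of the algebraic equation is Lipschitz continuous. For every weaker concave modulus of continuity, it fails at the unique global minimum of a problem with linear differential equations and polynomial cost. Mechanical systems with holonomic constraints have a different threshold. Let the second derivatives of the position constraints have modulus $\omega$, let the derivative of the running cost in the algebraic variable be Hölder continuous in that variable, and let the Jacobian of the index-2 constraints be absolutely continuous along the trajectory, so that the adjoint equation is defined. The principle holds at all weak local minima of all such problems if and only if $\int_0^1 h\,\omega(h)^{-2}dh=\infty$.

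**Key Words.** Optimal control, local minimum principle, differential-algebraic equations, holonomic constraints, modulus of continuity, counterexamples.

## 1. Introduction

Necessary conditions for the optimal control of differential-algebraic equations (DAEs) of index 1 are due to de Pinho and Vinter (Ref. 1). Gerdts (Ref. 2; see also Ref. 3) proved a local minimum principle for state-constrained problems of index 2 whose algebraic equation is of class $C^2$. Other higher-index systems were treated by Roubíček and Valášek (Ref. 4) and by Kunkel and Mehrmann (Ref. 5), and equality state constraints by Arutyunov and Karamzin (Ref. 6), in each case for sufficiently smooth constraints. The nonsmooth theories of Clarke and de Pinho (Ref. 7) and of Li and Ye (Ref. 8) admit Lipschitz data. Their constraint qualifications fail for an index-2 algebraic equation itself. Applied to its time derivative, they call for class $C^{1,1}$ and yield an adjoint inclusion in place of the adjoint equation.

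We ask how much of this smoothness is really needed. A related question arises in geometry, where De Lellis and Inauen (Ref. 9) showed that $C^{1,1/2}$ is the critical class for an isometric immersion to induce the Levi-Civita connection. As in their work, our examples rest on small wrinkles which do not affect the derivative along a given curve. The thresholds turn out to be different.

**Problem 1.1.** Find $x\in W^{1,\infty}([0,1],\mathbb R^{n_x})$, $y\in L^\infty([0,1],\mathbb R^{n_y})$, and $u\in L^\infty([0,1],\mathbb R^{n_u})$ minimizing
$$\varphi(x(0),x(1))+\int_0^1 f_0(t,x,y,u)\,dt$$
subject to
$$\dot x=f(t,x,y,u),\qquad 0=g(t,x)\in\mathbb R^{n_y},\tag{1}$$
$$\psi(x(0),x(1))=0,\qquad s(t,x(t))\le0,\qquad u(t)\in\mathcal U.\tag{2}$$

A weak local minimum $(\hat x,\hat y,\hat u)$ is a local minimum in $W^{1,\infty}\times L^\infty\times L^\infty$. Subscripts denote partial derivatives, $[t]$ denotes evaluation along the minimum, and $G(t):=g_x[t]$. The following assumption is in force throughout.

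**Assumption 1.1.** The functions $\varphi,\psi,g$ are of class $C^1$. The functions $f_0,f,s$ and their first derivatives in $x,y,u$ are continuous. The set $\mathcal U$ is convex. The matrix $M(t):=G(t)f_y[t]$ has an essentially bounded inverse.

Suppose that $G$ is absolutely continuous. For multipliers $l_0,\lambda_f,\lambda_g$, put $p:=\lambda_f+G^\top\lambda_g$ and, along the minimum,
$$\mathcal H_x:=l_0f_{0,x}+p^\top f_x+\lambda_g^\top\dot G,\qquad \mathcal H_y:=l_0f_{0,y}+p^\top f_y,\qquad \mathcal H_u:=l_0f_{0,u}+p^\top f_u.$$
For $g\in C^2$, these are the derivatives of the Hamiltonian $l_0f_0+\lambda_f^\top f+\lambda_g^\top(g_t+g_xf)$ of Ref. 2. Thus, the conclusion of Theorem 3.1 in Ref. 2 can be stated without second derivatives of $g$.

**Definition 1.1.** Let $G$ be absolutely continuous. The *local minimum principle* holds if there are $l_0\in\mathbb R$, vectors $\zeta,\sigma$, a function $\lambda_g\in L^\infty$, and functions $\lambda_f,\mu$ of bounded variation, with $\mu(0)=0$ and $\mu$ right-continuous in $(0,1)$, such that:

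(i) $l_0\ge0$, and not all multipliers vanish;

(ii) $\mathcal H_y[t]=0$ a.e., and for all $t$,
$$\lambda_f(t)^\top=\lambda_f(1)^\top+\int_t^1\mathcal H_x[\tau]\,d\tau+\int_t^1d\mu(\tau)^\top s_x[\tau];$$

(iii) $\lambda_f(0)^\top=-(l_0\varphi_{x(0)}+\sigma^\top\psi_{x(0)}+\zeta^\top G(0))$ and $\lambda_f(1)^\top=l_0\varphi_{x(1)}+\sigma^\top\psi_{x(1)}$;

(iv) for a.e. $t$, $\mathcal H_u[t](u-\hat u(t))\ge0$ for all $u\in\mathcal U$;

(v) each $\mu_i$ is nondecreasing, and is constant on every open interval where $s_i[t]<0$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A function is of class $C^{k,\omega}$ if it is $C^k$ and, on each compact set, its $k$th derivatives have modulus of continuity $C\omega$ for some $C$. Since $\omega(h)/h$ is nonincreasing, it either stays bounded as $h\to0$, in which case $C^{k,\omega}=C^{k,1}$, or tends to infinity.

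Our first result is that the principle holds for all $g\in C^{1,\omega}$ if and only if $\omega(h)=O(h)$ (Theorems 3.1 and 4.1). In the counterexample, $G$ is constant, so that conditions (i)–(v) are meaningful but false.

Our second result concerns mechanical systems in the formulation of Gear, Leimkuhler, and Gupta (Ref. 10), to which the pendulum of Ref. 2 belongs:
$$\dot q=v-c'(q)^\top y_2,\quad \dot v=Q(t,q,v,u)-N(q)c'(q)^\top y_1,\quad 0=c'(q)v,\quad 0=c(q).\tag{3}$$
Here, $x=(q,v)$, the inverse mass matrix $N\in C^1$ is symmetric and positive definite, and $c'$ has full row rank. Ref. 2 covers $c\in C^3$, and our first result covers $c\in C^{2,1}$. Now let $c\in C^{2,\omega}$, let $G$ be absolutely continuous, and let $f_{0,y}$ be Hölder continuous in $y$. We show that the principle holds at all weak local minima of all such problems if and only if
$$\int_0^1\frac{h\,dh}{\omega(h)^2}=\infty\tag{4}$$
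(Corollary 3.1 and Theorem 5.1). For $\omega(h)=h(\log(1/h))^\theta$ near $0$, this means $\theta\le1/2$. The square in (4) comes from Bessel's inequality. We do not show that the state depends differentiably on the control. Instead, we select a sequence of step sizes along which the difference quotients converge.

Section 2 establishes this convergence, and Section 3 derives the minimum principles from it. Sections 4 and 5 contain the two counterexamples. Section 6 concludes the paper.

## 2. Linearization along Selected Step Sizes

In Sections 2 and 3, we may take $f_0=0$. Indeed, add a state with derivative $f_0$ and free initial value, and add its increment over $[0,1]$ to $\varphi$. This preserves all our hypotheses, and by (ii)–(iii) the new component of $\lambda_f$ equals $l_0$.

The features of (3) that we use are the following.

**Assumption 2.1.**

(a) $g\in C^{1,\omega}$ for a modulus satisfying (4), and $G$ is absolutely continuous.

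(b) $f_y$ and $f_{0,y}$ are Hölder continuous in $y$ with some exponent $\beta>0$, uniformly on compact sets.

(c) For each $i$, either $\partial g/\partial x_i$ is locally Lipschitz continuous or $\dot{\hat x}_i$ agrees a.e. with a function of bounded variation.

In this section, either Assumption 2.1 holds, or $g\in C^{1,1}$ and $\omega(h)=h$. Part (a) is true in both cases. Note that $h\le C\omega(h)$ for bounded $h$. Hence, (4) implies Osgood's condition $\int_0^1dh/\omega(h)=\infty$.

**Lemma 2.1.** There are $\rho>0$ and a function $Y(t,x,u)$, measurable in $t$ and defined for a.e. $t$ and $|x-\hat x(t)|,|u-\hat u(t)|\le\rho$, such that $Y[t]=\hat y(t)$ and
$$g_t(t,x)+g_x(t,x)f(t,x,Y(t,x,u),u)=0,$$
$$|Y(t,x,u)-Y(t,x',u')|\le C\big(\omega(|x-x'|)+|u-u'|\big).$$

**Proof.** The function $\Gamma:=g_t+g_xf$ vanishes a.e. along the minimum, and $\Gamma_y=g_xf_y$ is uniformly continuous on compact sets. For small $\rho$, the map $y\mapsto y-M(t)^{-1}\Gamma(t,x,y,u)$ is therefore a contraction, with constant $1/2$, of a ball about $\hat y(t)$ whose radius is independent of $t$. Its fixed point $Y$ is a limit of measurable iterates and inherits the stated estimate from $\Gamma$. □

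By the theorems of Carathéodory and Osgood, the equation
$$\dot x=f(t,x,Y(t,x,u),u)\tag{5}$$
has unique solutions depending continuously on $(x(0),u)\in\mathbb R^{n_x}\times L^\infty$, as long as they stay inside the domain of $Y$. Along each solution, $g(t,x(t))$ is constant.

Define
$$K:=f_y[\cdot]M^{-1},\qquad P:=I-KG,\qquad L:=Pf_x[\cdot]-K\dot G.$$
Then $Pf_y[\cdot]=0$, and $L$ is integrable. Let $\dot\Phi=L\Phi$, $\Phi(0)=I$, and put $b:=\Phi^{-1}K\in L^\infty$. For $d=(a,w)\in\mathbb R^{n_x}\times L^\infty$, let $\xi_d$ solve
$$\dot\xi_d=L\xi_d+Pf_u[\cdot]w,\qquad \xi_d(0)=a.$$

Let $\Pi_k$ denote averaging over the dyadic intervals of length $2^{-k}$. For $j,k\ge1$, set
$$b_j:=\Pi_jb-\Pi_{j-1}b,\qquad \tau_k:=\frac1k+\sum_{j\ge1}2^{-|j-k|}\|b_j\|_1,$$
$$\omega_k:=\omega(2^{-k}),\qquad \kappa_k:=2^k\omega_k.$$
The $b_j$ are orthogonal in $L^2$, so $\sum_j\|b_j\|_1^2\le\|b\|_2^2$. By Young's convolution inequality, $\sum_k\tau_k^2<\infty$. Moreover, $\kappa_k\le\kappa_{k+1}\le2\kappa_k$, and (4) is equivalent to $\sum_k\kappa_k^{-2}=\infty$.

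**Lemma 2.2.** There are an infinite set $\mathcal K\subset\mathbb N$ and integers $J=J(k)\ge k$ such that $\kappa_J\le2\kappa_k$ for $k\in\mathcal K$ and
$$\omega_k\tau_k+\omega_J=o(2^{-k})\qquad\text{as }k\to\infty\text{ in }\mathcal K.$$

**Proof.** If $\kappa_k$ is bounded, take all large $k$ and $J=2k$. Otherwise, the sets
$$\mathcal N_n:=\{k:2^n\le\kappa_k<2^{n+1}\},\qquad n\ge0,$$
are finite intervals of integers that cover all large $k$. Delete from each $\mathcal N_n$ its last $2n$ elements (all of them if there are fewer), and let $\mathcal K_0$ be the union of what remains. The deleted indices contribute at most $\sum_n2n4^{-n}$ to $\sum\kappa_k^{-2}$. Hence, $\sum_{k\in\mathcal K_0}\kappa_k^{-2}=\infty$.

As $\sum\tau_k^2<\infty$, it follows that $\kappa_k\tau_k\to0$ along an infinite set $\mathcal K\subset\mathcal K_0$. For $k\in\mathcal K\cap\mathcal N_n$, put $J:=k+2n\in\mathcal N_n$. Then $\kappa_J\le2\kappa_k$ and $2^k\omega_J=4^{-n}\kappa_J\le2^{1-n}\to0$. □

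**Theorem 2.1. Linearization.** Let $d=(a,w)$ range over a bounded set, and let $\varepsilon=2^{-k}$ with $k\in\mathcal K$ large. Then the solution of (5) with $x(0)=\hat x(0)+\varepsilon a$ and $u=\hat u+\varepsilon w$ exists on $[0,1]$. With $y:=Y(\cdot,x,u)$, we have, uniformly in $d$ as $k\to\infty$ in $\mathcal K$,
$$\|x-\hat x-\varepsilon\xi_d\|_\infty=o(\varepsilon),\qquad \|\dot x-\dot{\hat x}\|_\infty+\|y-\hat y\|_\infty\to0.$$

**Proof.** Put $\xi:=x-\hat x$ and $\eta:=y-\hat y$, and fix $\Lambda>1+\sup_d\|\xi_d\|_\infty$. Let $[0,T]\subset[0,1]$ be the largest interval on which the solution exists and $|\xi|\le\Lambda\varepsilon$. All estimates below hold on $[0,T]$, uniformly in $d$ and $T$.

(a) *The error equation.* Lemma 2.1 gives $|\eta|+|\dot\xi|\le C\omega_k$. Since $\tau_k\ge1/k$, Lemma 2.2 gives $\omega_k=o(k\varepsilon)$. Thus, $\omega_k^{1+\beta}=o(\varepsilon)$ for every $\beta>0$. Expanding $f$ first in $(x,u)$ and then in $y$, we find
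$$\dot\xi=f_x[\cdot]\xi+f_y[\cdot]\eta+\varepsilon f_u[\cdot]w+o(\varepsilon).$$
Here, the remainder in $y$ is $o(\omega_k)=o(\varepsilon)$ if $g\in C^{1,1}$, and is $O(\omega_k^{1+\beta})$ under Assumption 2.1.

Let $g_*$ be the constant value of $g(t,x(t))$, and put $r:=G\xi-g_*$. Taylor's formula gives $|r|\le C\varepsilon\omega_k$. From $\dot\xi=P\dot\xi+KG\dot\xi$ and $G\dot\xi=\dot r-\dot G\xi$, we obtain
$$\dot\xi=L\xi+\varepsilon Pf_u[\cdot]w+K\dot r+o(\varepsilon).$$
Consequently,
$$\xi(t)-\varepsilon\xi_d(t)=\Phi(t)\int_0^tb\,\dot r\,d\tau+o(\varepsilon).\tag{6}$$

(b) *The coarse part of $b$.* The step function $b_j$ has total variation at most $2^{j+1}\|b_j\|_1$. Integration by parts yields
$$\Big|\int_0^t(\Pi_kb)\dot r\,d\tau\Big|\le C\varepsilon\omega_k\Big(1+\sum_{j\le k}2^j\|b_j\|_1\Big)\le C\omega_k\tau_k=o(\varepsilon).$$

(c) *The fine part of $b$.* The functions $b^k:=b-\Pi_kb$ are uniformly bounded and tend to zero a.e. Write $g'=(g_t,g_x)$, and let $D_0,\dots,D_{n_x}$ be the columns of $g'(t,x(t))-g'(t,\hat x(t))$. Since $x$ and $\hat x$ are uniformly Lipschitz continuous,
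$$|D_i|\le C\omega_k,\qquad |D_i(t)-D_i(t')|\le C\omega(|t-t'|).$$
Put $X_0:=1$ and $X_i:=\dot{\hat x}_i$ for $i\ge1$. Subtracting the identities $(d/dt)g(t,x)=0$ and $(d/dt)g(t,\hat x)=0$ gives $G\dot\xi=-\sum_iD_iX_i+O(\omega_k^2)$. Hence,
$$\dot r=\dot G\xi-\sum_iD_iX_i+o(\varepsilon).$$
By dominated convergence, $\int_0^t|b^k\dot G\xi|\,d\tau=o(\varepsilon)$. The same holds for $\int_0^t|b^kD_iX_i|\,d\tau$ whenever the corresponding column of $g'$ is locally Lipschitz continuous, because then $|D_i|\le C\varepsilon$. If $g\in C^{1,1}$, this covers every $i$.

For each remaining $i$, the function $X_i$ has bounded variation by Assumption 2.1(c), so $\|X_i-\Pi_kX_i\|_1\le C\varepsilon$. In $\int_0^tb^kD_iX_i\,d\tau$, we may therefore replace $X_i$ by $\Pi_kX_i$, and $t$ by the largest multiple $t'\le t$ of $\varepsilon$, with error $O(\varepsilon\omega_k)$. Now write
$$b^k=b_{k+1}+\dots+b_J+b^J.$$
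For $j>k$, on each dyadic interval of length $2^{1-j}$ in $[0,t']$, the function $b_j$ has mean zero, $\Pi_kX_i$ is constant, and $D_i$ oscillates by at most $C\omega_j$. The same reasoning applies to $b^J$ on intervals of length $2^{-J}$. Since $\omega_j\le2^{1+k-j}\omega_k$ for $k\le j\le J$,
$$\Big|\int_0^{t'}b^kD_i\,\Pi_kX_i\,d\tau\Big|\le C\sum_{j=k+1}^J\omega_j\|b_j\|_1+C\omega_J\le C(\omega_k\tau_k+\omega_J)=o(\varepsilon).$$

(d) By (b) and (c), the right-hand side of (6) is $o(\varepsilon)$. For large $k$, this gives $|\xi(T)|<\Lambda\varepsilon<\rho$, so $T=1$. Both assertions follow. □

## 3. Local Minimum Principles

**Theorem 3.1. Local Minimum Principle for Lipschitz Derivatives.** Let $(\hat x,\hat y,\hat u)$ be a weak local minimum of Problem 1.1, let Assumption 1.1 hold, and let $g\in C^{1,1}$. Then $G$ is Lipschitz continuous and the local minimum principle holds.

**Theorem 3.2. Local Minimum Principle beyond Lipschitz Derivatives.** Let $(\hat x,\hat y,\hat u)$ be a weak local minimum of Problem 1.1, and let Assumptions 1.1 and 2.1 hold. Then the local minimum principle holds.

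**Proof of Theorems 3.1 and 3.2.** The Lipschitz continuity of $G$ in Theorem 3.1 follows from that of $\hat x$. For the rest, we use Brouwer's theorem in the manner of Halkin (Ref. 11), for which one sequence of step sizes is enough.

Let $\mathcal D$ be the convex set of all $d=(a,w)\in\mathbb R^{n_x}\times L^\infty$ with $\hat u+w\in\mathcal U$ a.e. Define
$$\mathcal E(d):=\big(G(0)a,\ \psi_{x(0)}a+\psi_{x(1)}\xi_d(1)\big),$$
$$\mathcal I(d):=\big(\varphi_{x(0)}a+\varphi_{x(1)}\xi_d(1),\ s[\cdot]+s_x[\cdot]\xi_d\big).$$
The linear map $\mathcal E$ takes values in some $\mathbb R^m$, and the affine map $\mathcal I$ in $\mathbb R\times C([0,1],\mathbb R^{n_s})$.

(a) Suppose that $0\in\operatorname{int}\mathcal E(\mathcal D)$. We claim that no $d_*\in\mathcal D$ satisfies $\mathcal E(d_*)=0$ with all components of $\mathcal I(d_*)$ strictly negative.

Otherwise, choose $d_0,\dots,d_m\in\mathcal D$ whose images under $\mathcal E$ are the vertices of a simplex $\Sigma$ with $0\in\operatorname{int}\Sigma$. Replace each $d_i$ by $(1-\theta)d_*+\theta d_i$ with small $\theta>0$. This rescales $\Sigma$ and achieves $\mathcal I(d_i)\le-\delta$ componentwise for some $\delta>0$. Let $\pi\mapsto d(\pi)$ be the affine map on $\Sigma$ that sends $\mathcal E(d_i)$ to $d_i$, and apply Theorem 2.1 to $d(\pi)$. The continuous maps
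$$\Psi_\varepsilon(\pi):=\varepsilon^{-1}\big(g(0,x(0)),\psi(x(0),x(1))\big)$$
converge uniformly to the identity. For large $k$, the map $\pi\mapsto\pi-\Psi_\varepsilon(\pi)$ sends $\Sigma$ into itself, so $\Psi_\varepsilon$ has a zero.

The corresponding triple satisfies (1), the boundary conditions, and $u\in\mathcal U$. Componentwise,
$$s(t,x(t))\le(1-\varepsilon)s[t]-\varepsilon\delta+o(\varepsilon)<0,$$
and the cost drops by at least $\varepsilon\delta-o(\varepsilon)$. These triples converge to the minimum in $W^{1,\infty}\times L^\infty\times L^\infty$, which is a contradiction.

(b) There are a vector $\nu=(\zeta,\sigma)$ and a nonnegative continuous functional $\ell$, not both zero, with
$$\nu^\top\mathcal E(d)+\ell(\mathcal I(d))\ge0\qquad\text{for all }d\in\mathcal D.\tag{7}$$
If $0\notin\operatorname{int}\mathcal E(\mathcal D)$, separation in $\mathbb R^m$ gives this with $\ell=0$. Otherwise, (a) and the Hahn-Banach theorem give a nonnegative $\ell'\ne0$ with $\ell'(\mathcal I(d))\ge0$ on $\mathcal D\cap\ker\mathcal E$. The convex set
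$$\{(\mathcal E(d),\ell'(\mathcal I(d))+h):d\in\mathcal D,\ h>0\}\subset\mathbb R^{m+1}$$
then misses the origin. A separating vector $(\nu,\theta)\neq0$ has $\theta\ge0$, and (7) holds with $\ell=\theta\ell'$.

(c) By the Riesz theorem, $\ell$ is represented by $l_0\ge0$ and a normalized nondecreasing $\mu$. This gives (i), and $d=0$ in (7) gives (v). Define
$$\lambda_f(t)^\top:=\Big((l_0\varphi_{x(1)}+\sigma^\top\psi_{x(1)})\Phi(1)+\int_t^1d\mu^\top s_x[\cdot]\Phi\Big)\Phi(t)^{-1},\qquad \lambda_g:=-K^\top\lambda_f.$$
The integral extends over $(t,1]$ for $t>0$ and over $[0,1]$ for $t=0$. Then $p=P^\top\lambda_f$, so
$$\mathcal H_x=\lambda_f^\top L,\qquad \mathcal H_y=0,\qquad \mathcal H_u=\lambda_f^\top Pf_u.$$
The product rule gives (ii), and the terminal condition in (iii) holds by definition. By variation of constants and Fubini's theorem, (7) becomes
$$\big(\lambda_f(0)^\top+l_0\varphi_{x(0)}+\sigma^\top\psi_{x(0)}+\zeta^\top G(0)\big)a+\int_0^1\mathcal H_u[t]w(t)\,dt\ge0.$$
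Taking $w=0$ gives the initial condition in (iii). Taking $a=0$ and $w=(u_0-\hat u)1_E$, with $E$ measurable and $u_0$ in a countable dense subset of $\mathcal U$, gives (iv). □

**Corollary 3.1.** Let the DAE have the form (3), where $c\in C^{2,\omega}$ and $\omega$ satisfies (4). Let Assumption 1.1 hold, and let $f_{0,y}$ satisfy Assumption 2.1(b). Then the local minimum principle holds at every weak local minimum along which $G$ is absolutely continuous.

**Proof.** The function $g=(c'(q)v,c(q))$ is of class $C^{1,\omega}$, its derivative $g_v$ is locally Lipschitz continuous, and $f$ is affine in $y$. Along admissible triples,
$$0=(d/dt)c(q)=-c'(q)c'(q)^\top y_2.$$
Hence, $y_2=0$, and $\dot q=v$ is Lipschitz continuous. Thus, Assumption 2.1 holds. □

## 4. Sharpness of the Lipschitz Condition

Bolza's classical functional $\int((\dot x^2-1)^2+x^2)\,dt$ has no minimum. We add one algebraic equation and one bilinear term.

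**Problem 4.1.** With $\mathcal U=\mathbb R$ and free endpoints, minimize
$$\int_0^1\big((u^2-1)^2+uy+x_1^2\big)\,dt$$
subject to
$$\dot x_1=u,\qquad \dot x_2=y,\qquad 0=x_2-\gamma(t,x_1).$$

Here, $g_xf_y\equiv1$, so Assumption 1.1 holds for every $\gamma\in C^1$.

**Theorem 4.1. Failure for Every Non-Lipschitz Modulus.** Let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0$. There is $\gamma\in C^{1,\omega}(\mathbb R^2)$ such that Problem 4.1 has exactly one global minimum, $G\equiv(0,1)$ along it, and the local minimum principle fails. If $l_0>0$, conditions (ii) and (iv) cannot hold together on any interval of positive length.

We need two lemmas. The second is a form of the known fact that the Lebesgue density theorem admits no rate.

**Lemma 4.1.** Let $V$ be a function on $\mathbb R^2$ with $|V(t,r)|\le C\omega(|r|)$. Let $V$ be locally Lipschitz continuous for $r\ne0$, with $|\nabla V|\le C\omega(|r|)/|r|$ a.e. Then $V$ has modulus of continuity $4C\omega$.

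**Proof.** Take two points at distance $h$. If both satisfy $|r|\le2h$, their values differ by at most $2C\omega(2h)\le4C\omega(h)$. Otherwise, both lie in the half-plane $r>h$ or both lie in $r<-h$. There, $V$ has Lipschitz constant $C\omega(h)/h$. □

**Lemma 4.2.** Let $\delta>0$, and let $\theta:(0,\infty)\to[0,1/2]$ satisfy $\theta(h)\to0$ as $h\to0$. There is a Lipschitz function $z$ on $\mathbb R$ with $|z|\le\delta$, $|\dot z|=1$ a.e., and
$$|z(t+h)-z(t-h)|\le2h(1-\theta(h))\qquad\text{for all }t\in\mathbb R,\ h>0.$$

**Proof.** Put $h_0=\infty$, and choose $\delta\ge h_1>h_2>\dots\to0$ with $\theta\le2^{-j-1}$ on $(0,h_j]$. Starting from $z_0=0$, we construct 1-periodic, piecewise affine functions $z_j$ with slopes $\pm(1-2^{-j})$. Cut the affine pieces of $z_{j-1}$ into short intervals. On each of them, join the endpoint values by two segments with the new slopes. If the intervals are short enough, $\|z_j-z_{j-1}\|_\infty\le2^{-j-1}h_j$.

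The uniform limit $z$ satisfies $\|z-z_j\|_\infty\le2^{-j-1}h_{j+1}$; in particular, $|z|\le\delta$. The $\dot z_j$ form a bounded martingale on $[0,1]$, so they converge a.e., and $|\dot z|=1$ a.e. Finally, for $h_{j+1}<h\le h_j$,
$$|z(t+h)-z(t-h)|\le2h(1-2^{-j})+2^{-j}h=2h(1-2^{-j-1}).\qquad\square$$

**Proof of Theorem 4.1.** (a) *Parameters.* Put
$$\tilde\omega:=\min\{\omega,1/8\},\qquad \theta(h):=\min\Big\{1/2,\ 4\tilde\omega(h)+\sqrt{h/\tilde\omega(h)}\Big\}.$$
Then $\theta\ge4\tilde\omega$. As $h\to0$, we have $\theta(h)\to0$ and $\tilde\omega(h)\theta(h)/h\to\infty$. Choose $\delta\in(0,1/4]$ with
$$\tilde\omega(h)\theta(h)/3\ge3h/2\qquad\text{for }0<h\le4\delta,\tag{8}$$
and take $z$ from Lemma 4.2.

(b) *The constraint.* Using an average of the type introduced by Beurling and Ahlfors (Ref. 12), set
$$W(t,r):=r+\frac12\int_{-1}^1z(t+r\tau)\,d\tau.$$
This function is Lipschitz continuous, $W(t,0)=z(t)$, and its difference quotients in $r$ lie in $[1/2,3/2]$. The equation $W(t,r)=x_1$ thus has a unique solution $r=R(t,x_1)$. It is Lipschitz continuous, and
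$$|R|/2\le|x_1-z(t)|\le3|R|/2.\tag{9}$$
For $r\ne0$, the function $W$ is $C^1$, with
$$rW_t=\tfrac12\big(z(t+r)-z(t-r)\big),\qquad rW_r=2r-W+\tfrac12\big(z(t+r)+z(t-r)\big).$$
In particular, $|W_t|\le1-\theta(|r|)$. Both right-hand sides are Lipschitz continuous, and $\nabla W$ is bounded. Hence, $\nabla W$ is locally Lipschitz continuous for $r\neq0$, with derivative bounded by $C/|r|$. Define
$$\gamma(t,x_1):=\int_0^{R(t,x_1)}\tilde\omega(|r|)\,dr.$$
On the graph of $z$, the function $\gamma$ vanishes and is differentiable with gradient zero. Elsewhere,
$$(\gamma_t,\gamma_{x_1})=\frac{\tilde\omega(|r|)}{W_r}\,(-W_t,1)\qquad\text{at }r=R(t,x_1).\tag{10}$$
By concavity, $\tilde\omega'(h)\le\tilde\omega(h)/h$ a.e., so Lemma 4.1 applies to the right-hand side of (10). Since $R$ is Lipschitz continuous, $\gamma\in C^{1,\omega}$.

(c) *Optimality.* The triple $\hat x=(z,0)$, $\hat y=0$, $\hat u=\dot z$ is admissible, with integrand $z^2$. Take any admissible triple and put $e(t):=|x_1(t)-z(t)|$. We have $y=\gamma_t+\gamma_{x_1}u$ a.e. Where $e=0$, this gives $y=0$, so the integrand is at least $z^2$.

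Where $e>0$, evaluate $\tilde\omega$ and $\theta$ at $|R(t,x_1(t))|$, and put $S:=\gamma_{x_1}$. By (10),
$$y=S(u-W_t),\qquad 2\tilde\omega/3\le S\le2\tilde\omega\le\theta/2.$$
With $\chi:=|u|-1$, we get $uy\ge S(1+\chi)(\chi+\theta)\ge S(\theta-2|\chi|)$. Therefore,
$$(u^2-1)^2+uy\ge\chi^2-2S|\chi|+S\theta\ge S(\theta-S)\ge\tilde\omega\theta/3>0.\tag{11}$$
Also, $x_1^2-z^2\ge e^2-2\delta e$, which is positive if $e>2\delta$. If $0<e\le2\delta$, then (8) and (9) show that $\tilde\omega\theta/3\ge e>2\delta e$. In either case, the integrand exceeds $z^2$. Since $x_1$ is continuous and determines the triple, $(\hat x,\hat y,\hat u)$ is the only global minimum.

(d) *Multipliers.* Along the minimum, $G=(0,1)$ and
$$\mathcal H_x=(2l_0z,0),\qquad \mathcal H_y=l_0\hat u+\lambda_{f,2}+\lambda_g,\qquad \mathcal H_u=\lambda_{f,1}.$$
On any interval, (ii) and (iv) give $\dot\lambda_{f,1}=-2l_0z$ and $\lambda_{f,1}=0$. As $|\dot z|=1$ a.e., this forces $l_0=0$. Then (ii) and (iii) give successively $\lambda_f=0$, $\lambda_g=0$, and $\zeta=0$, contradicting (i). □

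**Remark 4.1.** The abstract multiplier rule in Theorem 2.1 of Ref. 2 is stated for $g\in C^1$. That hypothesis has to be strengthened. In our example, the formally linearized constraint operator
$$(\delta x,\delta y,\delta u)\mapsto(\delta u-\delta\dot x_1,\ \delta y-\delta\dot x_2,\ \delta x_2)\in L^\infty\times L^\infty\times W^{1,\infty}$$
is bounded and onto. On its kernel, the derivative of the cost is the nonzero functional $2\int_0^1z\,\delta x_1\,dt$. Hence, there are no nontrivial multipliers even in the full dual space. Theorems 3.1 and 3.2 of Ref. 2 assume $g\in C^2$ and are not affected by this example.

## 5. Sharpness for Mechanical Systems

We consider a unit point mass sliding freely on a fixed surface in $\mathbb R^3$. The control enters only through the cost, where it weights the constraint force.

**Problem 5.1.** With $\mathcal U=\mathbb R$, minimize
$$\int_0^1\big((u^2-1)^2-uy_1-q_2\big)\,dt$$
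subject to (3) with $Q=0$, $N=I$, $c(q)=q_3-\gamma(q_1,q_2)$, and
$$q_1(0)=0,\qquad v_1(0)=1,\qquad v_2(0)=0.$$

**Theorem 5.1. Necessity of the Integral Condition.** Let $\omega$ be a modulus for which the integral in (4) is finite. There is $\gamma\in C^{2,\omega}(\mathbb R^2)$ such that Problem 5.1 has a strict weak local minimum at which Assumption 1.1 holds, $G$ is constant, and the local minimum principle fails.

Put $\alpha_k:=\min\{2^k\omega(2^{-k}),k\}$. Then $\sum\alpha_k^{-2}<\infty$. Choose $k_0\ge8$ with $\sum_{k\ge k_0}\alpha_k^{-2}\le1/32$, and let $\mathcal J$ be the set of even integers $k\ge k_0$.

The next lemma is a two-valued variant of Banach's theorem that every square-summable sequence occurs as the lacunary Fourier coefficients of a bounded function (see Ref. 13).

**Lemma 5.1.** There is a measurable $\hat u:[0,1]\to\{-1,1\}$ with
$$\int_0^1\hat u(t)\sin(2^k\pi t)\,dt\ge\frac1{4\alpha_k}\qquad\text{for all }k\in\mathcal J.$$

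**Proof.** Regard the Rademacher functions $r_j(t):=\operatorname{sign}\sin(2^j\pi t)$ as independent random signs. Put
$$S:=\sum_{k\in\mathcal J}\alpha_k^{-1}r_k\in L^2,\qquad \Theta:=\sum_{i\ge1}2^{-i}r_{2i-1}.$$
Let $\hat u=1$ where $S+\Theta>0$, and $\hat u=-1$ elsewhere.

Fix $k\in\mathcal J$, and write $m:=1/\alpha_k$, $S':=S-mr_k$, and $Z:=|\sin(2^k\pi t)|$. Note that $2^{1-k/2}\le1/k\le m\le1/4$, and that $Z$ depends only on the $r_j$ with $j>k$. Averaging over $r_k$ shows that the integral in the lemma equals
$$\mathbb E\big[Z\,1_{\{-m<S'+\Theta\le m\}}\big].$$

Split $\Theta=\Theta'+\Theta''$, where $\Theta'$ contains the terms with $i\le k/2$. Then $|\Theta''|\le1/4$. The variable $\Theta'$ is independent of $(Z,S',\Theta'')$, and it is uniformly distributed on the midpoints of $2^{k/2}$ equal subintervals of $[-1,1]$. If $|S'|\le1/2$, the event above requires $\Theta'$ to lie in an interval of length $2m$ inside $[-1,1]$. Its conditional probability is then at least $m-2^{-k/2}\ge m/2$. By Chebyshev's inequality,
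$$\mathbb E\big[Z\,1_{\{|S'|\le1/2\}}\big]\ge2/\pi-4/32>1/2.$$
The integral is therefore at least $m/4$. □

**Proof of Theorem 5.1.** (a) *The surface.* Choose a smooth $\vartheta\ge0$ with support in $(1/2,8)$ and $\vartheta=1$ on $[1,4]$. Define
$$\gamma(q_1,q_2):=-\frac{32}{\pi^2}\sum_{k\in\mathcal J}\alpha_k8^{-k}\vartheta(2^kq_2)\sin(2^k\pi q_1).$$
This function vanishes unless $0<q_2<1/32$. For such $q_2$, at most two terms contribute, and they satisfy $q_2/8<2^{-k}<2q_2$. Hence,
$$|\nabla^j\gamma|\le Cq_2^{2-j}\min\{\omega(q_2),\ q_2|\log q_2|\},\qquad 0\le j\le3.\tag{12}$$
So $\gamma$ is $C^2$, and its derivatives up to order two vanish for $q_2\le0$. Lemma 4.1, applied to $\nabla^2\gamma$, gives $\gamma\in C^{2,\omega}$.

For each small $e>0$, some $k\in\mathcal J$ satisfies $2^ke\in[1,4]$. Lemma 5.1 therefore yields
$$\int_0^1\hat u(t)\gamma_{q_1q_1}(t,e)\,dt\ge8\sum_{k\in\mathcal J}2^{-k}\vartheta(2^ke)\ge2e.\tag{13}$$

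(b) *Optimality.* The motion $\hat q=(t,0,0)$, $\hat v=(1,0,0)$, $\hat y=0$, with the control $\hat u$ of Lemma 5.1, is admissible and has cost $0$. Along it, $G$ is constant and $M=-I$.

Consider an admissible triple in a small weak neighborhood. Put $e:=q_2(0)$ and $\bar v:=(v_1,v_2)$. As in Corollary 3.1, $y_2=0$. Differentiating $q_3=\gamma(q_1,q_2)$ twice and using (3), we obtain
$$y_1=-\frac{\bar v^\top\nabla^2\gamma\,\bar v}{1+|\nabla\gamma|^2},\qquad \dot{\bar v}=y_1\nabla\gamma.$$
By (12), $|\dot{\bar v}|\le Cq_2^2\le C|q_2|$. Gronwall's lemma gives $|q_2|\le C|e|$, and then
$$(q_1,q_2)=(t,e)+O(e^2),\qquad \bar v=(1,0)+O(e^2).$$
Moreover, $(u^2-1)^2\ge(u-\hat u)^2$ when $|u-\hat u|\le1$.

If $e\le0$, then $q_2\le e/2\le0$ and $y_1=0$. The cost is positive unless $e=0$ and $u=\hat u$, in which case the two triples coincide.

If $e>0$, then (12) gives
$$-y_1=\gamma_{q_1q_1}(t,e)+O(e^2|\log e|),\qquad y_1^2=O(e^2\log^2e).$$
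Since $(u-\hat u)^2-uy_1\ge-\hat uy_1-y_1^2/4$, inequality (13) shows that the cost is at least
$$2e-e-O(e^2\log^2e)>0.$$
Thus, $(\hat x,\hat y,\hat u)$ is a strict weak local minimum.

(c) *Multipliers.* The $q_2$-columns of $f_x[t]$, $G$, $\psi_{x(0)}$, and $\psi_{x(1)}$ vanish. By (ii) and (iii), the $q_2$-component of $\lambda_f$ has derivative $l_0$ and vanishes at both endpoints. Hence, $l_0=0$.

Now $\mathcal H_y=0$ gives $\lambda_g=-K^\top\lambda_f$, so $\lambda_f$ solves a homogeneous linear equation with $\lambda_f(1)=0$. Thus, $\lambda_f=0$ and $\lambda_g=0$. The rows of $\psi_{x(0)}$ and $G(0)$ are the linearly independent gradients of $q_1,v_1,v_2,v_3,q_3$. Therefore, (iii) gives $\sigma=0$ and $\zeta=0$, contradicting (i). □

## 6. Conclusions

For general index-2 problems without mixed control-state constraints, the hypothesis $g\in C^2$ of the local minimum principle can be relaxed to $g\in C^{1,1}$, but to no larger class $C^{1,\omega}$. Beyond this point, neither global optimality nor a polynomial cost restores the principle.

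For mechanical systems, the rough derivatives of the constraints multiply only velocities, which are Lipschitz continuous. Under the hypotheses of Corollary 3.1, the exact condition is then (4). It admits $\omega(h)=h\sqrt{\log(1/h)}$ and excludes $\omega(h)=h\log(1/h)$, although Osgood's uniqueness condition holds for both. Theorem 4.1, applied to the first of these moduli, shows that Assumption 2.1(c) cannot be dropped from Theorem 3.2. Theorem 5.1 concerns weak local minima, as does Ref. 2. We have not determined whether (4) remains necessary for strong local minima of mechanical systems.

## References

1. DE PINHO, M. R., and VINTER, R. B., *Necessary Conditions for Optimal Control Problems Involving Nonlinear Differential Algebraic Equations*, Journal of Mathematical Analysis and Applications, Vol. 212, pp. 493–516, 1997.
2. GERDTS, M., *Local Minimum Principle for Optimal Control Problems Subject to Differential-Algebraic Equations of Index Two*, Journal of Optimization Theory and Applications, Vol. 130, pp. 441–460, 2006.
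3. GERDTS, M., *Optimal Control of ODEs and DAEs*, De Gruyter, Berlin, Germany, 2012.
4. ROUBÍČEK, T., and VALÁŠEK, M., *Optimal Control of Causal Differential-Algebraic Systems*, Journal of Mathematical Analysis and Applications, Vol. 269, pp. 616–641, 2002.
5. KUNKEL, P., and MEHRMANN, V., *Optimal Control for Unstructured Nonlinear Differential-Algebraic Equations of Arbitrary Index*, Mathematics of Control, Signals, and Systems, Vol. 20, pp. 227–269, 2008.
6. ARUTYUNOV, A. V., and KARAMZIN, D. Y., *Non-Degenerate Necessary Optimality Conditions for the Optimal Control Problem with Equality-Type State Constraints*, Journal of Global Optimization, Vol. 64, pp. 623–647, 2016.
7. CLARKE, F., and DE PINHO, M. R., *Optimal Control Problems with Mixed Constraints*, SIAM Journal on Control and Optimization, Vol. 48, pp. 4500–4524, 2010.
8. LI, A., and YE, J. J., *Necessary Optimality Conditions for Implicit Control Systems with Applications to Control of Differential Algebraic Equations*, arXiv:1709.01392, 2017.
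9. DE LELLIS, C., and INAUEN, D., *$C^{1,\alpha}$ Isometric Embeddings of Polar Caps*, arXiv:1809.04161, 2018.
10. GEAR, C. W., LEIMKUHLER, B., and GUPTA, G. K., *Automatic Integration of Euler-Lagrange Equations with Constraints*, Journal of Computational and Applied Mathematics, Vols. 12/13, pp. 77–90, 1985.
11. HALKIN, H., *Implicit Functions and Optimization Problems without Continuous Differentiability of the Data*, SIAM Journal on Control, Vol. 12, pp. 229–236, 1974.
12. BEURLING, A., and AHLFORS, L., *The Boundary Correspondence under Quasiconformal Mappings*, Acta Mathematica, Vol. 96, pp. 125–142, 1956.
13. ZYGMUND, A., *Trigonometric Series*, 2nd Edition, Cambridge University Press, Cambridge, England, 1959.
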